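# Trading summaries for accuracy in temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A temporal network can be summarized by cutting its timeline into $k$ segments of bounded length and describing each segment by one of $h$ recurring graphs. Kostakis, Tatti and Gionis introduced this problem and gave a factor-2 approximation whose running time has $h$ in the exponent. We study what can be guaranteed when $h$ is large. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm whose error exceeds that of the best solution with $h$ summaries by at most $\epsilon\ell$, where $\ell$ is the number of interactions. It returns exactly $k$ segments, respects the length bound, and uses $h/\epsilon$ summaries, up to a factor polylogarithmic in $k/\epsilon$. We then show that the exponent of $1/\epsilon$ is the right one. For every $\delta>0$ there are arbitrarily small $\epsilon$ for which the same guarantee is NP-hard to reach with $h/\epsilon^{1-\delta}$ summaries, even if the optimum is multiplied by any constant. The hard instances have a tight length bound, and on them our algorithm needs only $\mathcal O(h\epsilon^{-1}\log^3(1/\epsilon))$ summaries. Finally, we obtain the same additive error with no extra summaries, in randomized time that is fixed-parameter tractable in $h$ and $1/\epsilon$.

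**Keywords** Temporal networks · Segmentation · Recurring modes · Bicriteria approximation · Hardness of approximation

## 1 Introduction

Many systems of interacting entities keep returning to a few patterns of behavior. A basketball team rotates among several lineups, a handball team repeats rehearsed passing plays, and the traffic of a communication network follows the working week. The record of such a system is a *temporal network*. It tells us who interacted and when, but not what the patterns are or where one gives way to the next.

Kostakis et al. (2017) formalized the task of finding both as the Temp-Net-Summ problem. The timeline is cut into $k$ segments, the edges of each segment are merged into a graph, and each such graph is charged its distance to the nearest of $h$ *summaries*. They proved the problem NP-hard and designed several heuristics. They also obtained a factor-2 approximation by trying $\mathcal O(n^{2h})$ sets of summaries, where $n$ is the number of time points. To our knowledge, no polynomial-time guarantee has been known when $h$ is part of the input.

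The difficulty is that the objects to be clustered are not given. We cannot find the segments first, because with enough summaries every segmentation has score zero. Nor can we judge summaries one at a time, because a segment is useful only if its neighbors end and start at the right places.

In this paper we show how much accuracy can be bought with additional summaries. Let OPT be the best score with $h$ summaries, $\ell$ the number of interactions, and $m$ the number of distinct edges. Our results are the following.

- For every fixed $\epsilon$, a randomized polynomial-time algorithm finds exactly $k$ segments with score at most $\mathrm{OPT}+\epsilon\ell$. It uses $\mathcal O(h(J/\epsilon)\log^2(J/\epsilon))$ summaries, where $J=\mathcal O(\log(k/\epsilon))$ always and $J=\mathcal O(\log(1/\epsilon))$ if $km=\mathcal O(\ell)$. For score $2\,\mathrm{OPT}+\epsilon\ell$, the degree of the polynomial does not depend on $\epsilon$ (Theorem 2).
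- For all constants $\rho\ge1$ and $0<\delta<1$, there are arbitrarily small $\epsilon$ for which it is NP-hard to reach score $\rho\,\mathrm{OPT}+\epsilon\ell$ with $h/\epsilon^{1-\delta}$ summaries. The instances satisfy $km\le4\ell$ and have a length bound close to $n/k$ (Theorem 1).
- With only $h$ summaries, score $\mathrm{OPT}+\epsilon\ell$ can be reached in randomized time $F(h,\epsilon)\cdot\mathrm{poly}(n,\ell)$ (Theorem 3). The additive term is needed here too, since deciding whether $\mathrm{OPT}=0$ is W[2]-hard in $h$ (Proposition 1).

The main algorithm samples summaries from the solution of a linear program. A segment has two endpoints, so at accuracy $\epsilon$ about $1/\epsilon^2$ different segments of a given size pass through each time point. A direct analysis would need a sample for each of them. We argue instead in the dual program, where the two endpoints contribute separately. This leaves only $\mathcal O(1/\epsilon)$ degrees of freedom, which gives the optimal exponent.

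Section 2 defines the problem and states the hardness results, and Sect. 3 reviews earlier work. The main algorithm is in Sect. 4, and the algorithm without extra summaries is in Sect. 5. Section 6 lists open questions. The longer hardness proof is in the Appendix.

## 2 Preliminaries and problem definition

### 2.1 Notation

We identify a graph with its edge set, and write $d(G,G')$ for the size of the symmetric difference. A temporal network is a sequence of edge sets $E_1,\dots,E_n$. We set $\ell=\sum_t|E_t|$ and $m=|\bigcup_tE_t|\ge1$. The input size is $N=n+\ell$.

For integers $0\le a\le b\le n$, the *segment* $(a,b]$ consists of the time points $a+1,\dots,b$. Its *length* is $b-a$, and its graph and *size* are
$$G(a,b)=\bigcup_{a<t\le b}E_t,\qquad s(a,b)=|G(a,b)|.$$

Given integers $1\le L\le R$, a segment is *admissible* if its length lies in $[L,R]$. A *$k$-segmentation* $S$ is a partition of $(0,n]$ into $k$ admissible segments. Their endpoints are the *cuts* of $S$. The *score* of $S$ with a set of summaries $\mathcal C$ is
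$$\sum_{(a,b]\in S}\ \min_{C\in\mathcal C}d(G(a,b),C).$$

### 2.2 Problem definition

**Problem 1** (Temp-Net-Summ) The input is a temporal network and positive integers $k,h,L,R$ with $h\le k$ and $kL\le n\le kR$. Find a $k$-segmentation and at most $h$ summaries of minimum score.

We denote the minimum by OPT. The problem of Kostakis et al. (2017) is the case $L=1$. Our hardness results hold for $L=1$, and our algorithms work for every $L$.

We measure additive errors against the *volume* of the instance, denoted vol. It is the largest total size of a family of pairwise disjoint admissible segments. We have $m\le\mathrm{vol}\le\ell$, and $\mathrm{vol}=\ell$ when $L=1$. The empty summary shows that $\mathrm{OPT}\le\mathrm{vol}$.

A minimum length is useful when edges repeat often, since vol can then be far smaller than $\ell$. Indeed, an admissible segment meets at most $R/L+2$ pairwise disjoint admissible segments. Hence every $k$-segmentation $S$ satisfies
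$$\mathrm{vol}\le(R/L+2)\sum_{(a,b]\in S}s(a,b).$$
For bounded $R/L$, an error of $\epsilon\,\mathrm{vol}$ is therefore an $\mathcal O(\epsilon)$ fraction of the edges that the summaries have to describe.

For $0<\epsilon\le1/2$ we write
$$J=\left\lceil\log_2\left(2+\frac{2km}{\epsilon\,\mathrm{vol}}\right)\right\rceil .$$
Since $m\le\mathrm{vol}$, we always have $J=\mathcal O(\log(k/\epsilon))$.

### 2.3 Insights into the problem

We first show that no purely multiplicative guarantee is possible in polynomial time, unless P = NP. In our reductions the edges are abstract elements, which may be taken to be the edges of a star.

**Proposition 1** *For $L=1$, deciding whether $\mathrm{OPT}=0$ is NP-hard, and W[2]-hard with parameter $h$.*

*Proof* We reduce from Hitting Set, which is NP-hard and W[2]-hard in the solution size $g$ (Downey and Fellows 1999). Set $h=g+1$. Let $T_1,\dots,T_z\subseteq A$ be the given nonempty sets, each listed $h+1$ times. Set $R=2|A|$ and $k=2z+1$.

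For $T_i=\{u_1,\dots,u_p\}$, create a block of $R+p-1$ time points. Positions $1,\dots,p-1$ contain $u_2,\dots,u_p$, one each, and positions $R+1,\dots,R+p-1$ contain $u_1,\dots,u_{p-1}$. Position $p$ is the *core*, and every other position also gets a private edge. Let $U$ consist of $A$ and all private edges. The core contains $U\setminus T_i$. Before, between and after the blocks, put a *separator* time point containing $U$.

For $j\le p$, let window $j$ consist of positions $j,\dots,j+R-1$ of the block. Its graph is $U\setminus\{u_j\}$. Given a hitting set of size $g$, choose in each block a window whose missing element belongs to it. The remaining $z+1$ stretches have length at most $R$ and graph $U$. Thus $\mathrm{OPT}=0$.

Conversely, take a solution of score zero. One summary is $U$, and at most $z+1$ segments contain a separator. Segments with neither a core nor a separator have distinct graphs, so there are at most $h$ of them. Hence at least $z-h$ blocks have a segment that contains the core and no separator, and these blocks include a copy of every set. Such a segment lies inside a window, so its graph is $U\setminus Y$ with $\emptyset\ne Y\subseteq T_i$. At most $g$ different sets $Y$ occur, and one element from each gives a hitting set. □

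It is therefore natural to allow an additive error, more summaries, or both. The next theorem limits the rate at which one can be exchanged for the other.

**Theorem 1** *Let $\rho\ge1$ and $0<\delta<1$. There are arbitrarily small constants $\epsilon>0$ for which it is NP-hard to find a $k$-segmentation and at most $h/\epsilon^{1-\delta}$ summaries with score at most $\rho\,\mathrm{OPT}+\epsilon\ell$. This holds for instances with $L=1$, a constant length bound $R$, and $km\le4\ell$.*

*Proof* See the Appendix. □

## 3 Related work

*Segmentation problems* With fixed summaries, an optimal segmentation can be found by dynamic programming (Bellman 1961; Kostakis et al. 2017). Gionis and Mannila (2003) introduced recurring levels for numerical sequences. They obtained constant-factor approximations by solving the segmentation and clustering steps separately. This does not carry over to our score, which has no term for variation inside a segment.

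*Analysis of temporal networks* Rozenshtein et al. (2018) segment a timeline so that the segments contain dense subgraphs, with no requirement of recurrence. Arachchi and Tatti (2022) combine recurring segments with stochastic block models and optimize a likelihood. Both objectives differ from ours.

*Clustering* For $k=n$, Problem 1 is the minimization form of hypercube segmentation (Kleinberg et al. 1998). Approximating a center by the majority of a small sample is a known technique (Alon and Sudakov 1999; Li et al. 2002). Lemma 1 is a version of it, and Sect. 5 builds on it. Opening extra centers to round a linear program goes back to Lin and Vitter (1992), and Young (2000) draws them at random from the fractional solution. In those problems each point can be assigned independently, whereas our segments must form a partition.

*Dictionaries for sequences* Subtrajectory clustering has been approximated through covering formulations (Agarwal et al. 2018; Akitaya et al. 2021). For tokenization, Tempus et al. (2026) use a flow relaxation similar to ours, and Bastan et al. (2026) give bicriteria algorithms. These formulations do not ask for a partition into a prescribed number of pieces.

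*Tools* Lemma 3 follows the principle behind $\epsilon$-nets and constraint sampling (Haussler and Welzl 1987; Clarkson 1995). Our dual program has unbounded dimension, and the new step is to apply the principle locally, at every resolution, in dimension linear in that resolution. Lemma 4 adapts the path-swapping argument of Aggarwal et al. (1994). Theorem 1 starts from a hardness theorem of Minzer and Zheng (2025).

## 4 A polynomial-time algorithm

The algorithm lists candidate summaries, solves a linear program over them, and samples from the solution. Dynamic programming then gives the segmentation.

### 4.1 Candidate summaries

The *majority* of $r$ graphs consists of the edges that occur in more than $r/2$ of them. Set $\alpha_1=2$, and $\alpha_r=1+8/\sqrt r$ for $r>1$.

**Lemma 1** *Let $\hat C$ be the majority of $r$ independent uniform draws from $G_1,\dots,G_p$. Then $\mathbb E\sum_id(G_i,\hat C)\le\alpha_r\min_C\sum_id(G_i,C)$.*

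*Proof* Fix an edge, and let $y\le1/2$ be the fraction of graphs in the minority on whether it is present. The edge contributes $py$ to the minimum. Put $g=1/2-y$. If $\hat C$ sides with the minority with probability $\pi$, the expected extra cost is $2gp\pi$. We may assume $g>0$.

For $r=1$ we have $\pi=y$, so $2g\pi\le y$. In general, Chebyshev's inequality gives $\pi\le y/(rg^2)$. If $y\le1/4$, then $2g\pi\le8y/r$. Otherwise $2g\pi\le2g\sqrt\pi\le2\sqrt{y/r}\le4y/\sqrt r$. Summing over the edges proves the claim. □

Let $\mathcal K_r$ consist of the empty graph and all majorities of $r$ graphs of admissible segments, with repetition allowed. Then $|\mathcal K_r|\le n^{2r}+1$. Apply Lemma 1 to each cluster of an optimal solution. It shows that some solution with at most $h$ summaries from $\mathcal K_r$ has score at most $\alpha_r\mathrm{OPT}$.

### 4.2 The linear program and the algorithm

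An *arc* is a triple $e=(a,b,C)$, where $(a,b]$ is admissible and $C\in\mathcal K_r$. It leads from $a$ to $b$ and has cost $d_e=d(G(a,b),C)$. We minimize $\sum_ef_ed_e$ over $f,x\ge0$, subject to
$$
\begin{aligned}
&f\text{ is a unit flow from }0\text{ to }n,\qquad \sum_ef_e=k,\qquad\sum_Cx_C=h,\\
&\sum_{a<t\le b}f_{(a,b,C)}\le x_C\quad\text{for every time point }t\text{ and every }C\in\mathcal K_r.
\end{aligned}\tag{1}
$$
Every solution with summaries from $\mathcal K_r$ gives a feasible point, with any unused budget placed on $x_\emptyset$. So the optimal value satisfies $\mathrm{LP}\le\alpha_r\mathrm{OPT}$. From now on, $(f,x)$ is an optimal solution.

Let $\beta\ge2$ be the smallest power of two with $\beta\ge1680(J/\epsilon)\log_2^2\beta$. Then $\beta=\mathcal O((J/\epsilon)\log^2(J/\epsilon))$.

**Algorithm 1:** SampleSummaries

```
if βh ≥ k then
    return any k-segmentation, with its own graphs as summaries;
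solve the linear program (1), obtaining f, x and LP;
repeat
    D ← the empty graph and βh independent draws from x/h;
    S ← best k-segmentation for D, with up to two segments free of charge;
    C ← D and the graphs of the free segments;
until the score of S with C is at most LP + ε·vol;
return S and C;
```

The segmentation $S$ is found by dynamic programming over the position, the number of segments used, and the number of free segments used.

We need only one property of the sample $\mathcal D$. Let $A$ be a set of arcs whose segments share a time point, and let $f(A)$ be their total flow. Then $f(A)\le1$, and by (1) the summaries of these arcs have total $x$-value at least $f(A)$. Therefore
$$\Pr[\text{no arc of }A\text{ has its summary in }\mathcal D]\le(1-f(A)/h)^{\beta h}\le e^{-\beta f(A)}.\tag{2}$$

### 4.3 Bundles and cells

Set $\tau=\epsilon\,\mathrm{vol}/(2k)$, and call a segment *small* if its size is at most $\tau$. A *bundle* $B$ with *anchor* $t_B$ and *scale* $s_B$ is a set of admissible segments that contain $t_B$ and have size in $(s_B/2,s_B]$.

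**Lemma 2** *The admissible segments that are not small can be partitioned in polynomial time into bundles with $\sum_Bs_B\le2J\,\mathrm{vol}$.*

*Proof* Since $2^J\tau\ge m$, these segments fall into the size classes $(2^{j-1}\tau,2^j\tau]$ for $j=1,\dots,J$. Within class $j$, repeatedly take the remaining segment that ends first. Make its last time point an anchor, and move all remaining segments of the class that contain this point into a bundle of scale $2^j\tau$.

The segments that define the anchors of one class are disjoint, and each has size above $2^{j-1}\tau$. So the scales in one class sum to at most $2\,\mathrm{vol}$. □

Consider a bundle with anchor $t$ and scale $s$. Fix an integer *resolution* $M\ge1$ and put $\Delta=s/M$. Group the left ends $a<t$ with $s(a,t)\le s$ into *rows*, according to $\lfloor s(a,t)/\Delta\rfloor$. Group the right ends $b\ge t$ with $s(t,b)\le s$ into *columns*, according to $\lfloor s(t,b)/\Delta\rfloor$.

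There are at most $M+1$ rows and $M+1$ columns, and each consists of consecutive integers. A *cell* is the product of a row and a column. Every segment of the bundle lies in one cell.

We have $G(a,b)=G(a,t)\cup G(t,b)$. The graphs $G(a,t)$ are nested, and so are the graphs $G(t,b)$. Hence any two pairs in the same cell satisfy
$$d(G(a,b),G(a',b'))\le|s(a,t)-s(a',t)|+|s(t,b)-s(t,b')|\le2\Delta.\tag{3}$$

### 4.4 The quality of the sample

Let $c(a,b)=\min_{C\in\mathcal D}d(G(a,b),C)$. A *potential* for $\mathcal D$ is a function $\phi:\{0,\dots,n\}\to\mathbb R$ together with a number $\lambda$, such that
$$\phi(b)-\phi(a)-\lambda\le c(a,b)\quad\text{for all admissible }(a,b].$$
The *excess* of an arc $e=(a,b,C)$ is $g_e=\phi(b)-\phi(a)-\lambda-d_e$. Since $\emptyset\in\mathcal D$, we have $g_e\le c(a,b)\le s(a,b)$.

The following lemma is the key step. It holds even though the potential is chosen after the sample is seen.

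**Lemma 3** *For a bundle $B$, let $X_B$ be the supremum, over all potentials for $\mathcal D$, of $\sum_ef_e\max(g_e,0)$, where $e$ ranges over the arcs whose segment is in $B$. Then*
$$\mathbb E X_B\le210\,s_B\,\frac{\log_2^2\beta}{\beta}.$$

*Proof* Write $s=s_B$, and consider only arcs whose segment is in $B$. Fix a resolution $M$, and let $Q_e$ be the cell of the arc $e$. Given a potential, define for each cell $Q$ that contains an admissible pair
$$u(Q)=\max\{\phi(b)-\phi(a)-\lambda:\ (a,b)\in Q\text{ admissible}\}.$$

*Step (i): The vector $u$ lies in a fixed subspace of dimension at most $10M$.* If all pairs of $Q$ are admissible, then $u(Q)$ is the maximum of $\phi-\lambda$ over the column minus the minimum of $\phi$ over the row. All such entries are linear functions of at most $2M+2$ numbers.

If $Q$ has both admissible and inadmissible pairs, then it has a pair with $b-a\in\{L,R\}$, because the values of $b-a$ in a cell are consecutive integers. Along either of these two lines the row and the column change monotonically, so each line meets at most $2M+1$ cells. We give each such cell a free parameter. The dimension is at most $6M+4\le10M$, and the subspace depends on neither the sample nor the potential.

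*Step (ii): A small family of sets.* For $u$ in this subspace, let $A(u)$ be the set of arcs $e$ such that
$$u(Q_e)>i\Delta\ge d_e+2\Delta\quad\text{for some }i\in\{1,\dots,M\}.$$
This set is determined by the outcomes of at most $M(M+1)^2$ comparisons $u(Q)>i\Delta$. In dimension $D$, a list of $\nu$ strict affine inequalities has at most $\sum_{i\le D}\binom\nu i\le(\nu+1)^D$ patterns of outcomes. This follows from the lemma of Sauer (1972), since any $D+1$ of them have dependent linear parts and so cannot realize all patterns. The sets $A(u)$ thus form a fixed family with at most $(M+1)^{30M}$ members.

*Step (iii): If $u$ comes from a potential for $\mathcal D$, then $A(u)$ contains every arc with $g_e>3\Delta$ and no arc whose summary is in $\mathcal D$.* If the summary of $e$ is in $\mathcal D$, then (3) gives $c\le d_e+2\Delta$ throughout $Q_e$. Hence $u(Q_e)\le d_e+2\Delta$ and $e\notin A(u)$.

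If $g_e>3\Delta$, take the multiple $i\Delta$ in $[d_e+2\Delta,d_e+3\Delta)$. Then
$$0<i\Delta<\phi(b)-\phi(a)-\lambda\le\min\{u(Q_e),s\},$$
so $1\le i\le M$ and $e\in A(u)$.

*Step (iv): Arcs of large excess carry little flow.* Let $Y_M$ be the largest value of $f(A)$ over members $A$ of the family in which no arc has its summary in $\mathcal D$. By (2) and a union bound, $\Pr[Y_M>y]\le(M+1)^{30M}e^{-\beta y}$. Integrating the smaller of this bound and 1 gives
$$\mathbb EY_M\le\frac{30M\ln(M+1)+1}{\beta}.$$
By Step (iii), for every potential the arcs with $g_e>3s/M$ carry flow at most $Y_M$.

*Step (v): Summing over resolutions.* Let $M$ range over $2,4,8,\dots,\beta$. Every $g\le s$ satisfies
$$\max(g,0)\le\frac{3s}\beta+\sum_{M:\,g>3s/M}\frac{6s}M.$$
To see this when $g>3s/\beta$, take the smallest power of two $M$ with $g>3s/M$. Then $4\le M\le\beta$ and $g\le6s/M$.

The arcs of the bundle carry total flow at most 1, so $X_B\le3s/\beta+\sum_M6sY_M/M$. Taking expectations,
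$$\mathbb EX_B\le\frac s\beta\Big(3+6\big(30\ln(\beta+1)+1\big)\log_2\beta\Big).$$
The claim follows from $\ln(\beta+1)\le1.1\log_2\beta$. □

A *fractional $k$-segmentation* is a unit flow $y$ from $0$ to $n$ on the admissible segments, with $\sum y_{ab}=k$. Its cost is $\sum y_{ab}\,c(a,b)$.

**Proposition 2** *With probability at least $1/2$, there is a fractional $k$-segmentation of cost at most $\mathrm{LP}+\epsilon\,\mathrm{vol}$.*

*Proof* By linear-programming duality, the minimum cost equals the maximum of $\phi(n)-\phi(0)-\lambda k$ over all potentials for $\mathcal D$. Since $f$ is a unit flow with $\sum_ef_e=k$,
$$\phi(n)-\phi(0)-\lambda k=\sum_ef_e(d_e+g_e)\le\mathrm{LP}+k\tau+\sum_BX_B.$$
Here $k\tau=\epsilon\,\mathrm{vol}/2$ accounts for the small segments. Lemmas 2 and 3 and the choice of $\beta$ give $\mathbb E\sum_BX_B\le\epsilon\,\mathrm{vol}/4$. Markov's inequality completes the proof. □

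### 4.5 Obtaining exactly $k$ segments

A fractional segmentation has $k$ segments only on average, and the optimal score is not even monotone in $k$. Two free segments are enough to correct this.

**Lemma 4** *If a fractional $k$-segmentation has cost $F$, then some $k$-segmentation has cost at most $F$ when up to two of its segments are not charged.*

*Proof* The flow is a convex combination of segmentations. The weights satisfy two linear equations: they sum to 1, and the mean number of segments is $k$. So we may assume, without increasing the cost, that at most two weights are positive. If a segmentation of positive weight has $k$ segments, then all of them do, and we take the cheapest.

Otherwise the two segmentations have cuts $p_0<\dots<p_{k_1}$ and $q_0<\dots<q_{k_2}$, with $k_1<k<k_2$. Put $D=k_2-k_1$ and $w=k-k_1$. The second segmentation has weight $w/D$.

For $v=1,\dots,D-1$, let $i_v$ be the smallest $i\in\{1,\dots,k_1\}$ with $q_{i+v}\le p_i$. It exists because $p_{k_1}=n$, and it is nondecreasing in $v$. Put $j_v=i_v+v$. By minimality,
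$$p_{i_v-1}<q_{j_v-1}<q_{j_v}\le p_{i_v}.\tag{4}$$
Set $i_0=j_0=0$, $i_D=k_1$ and $j_D=k_2$. For $v=1,\dots,D$, *part* $v$ has the two versions
$$P_v=\{p_i:i_{v-1}\le i<i_v\},\qquad Q_v=\{q_j:j_{v-1}\le j<j_v\}.$$
Note that $|Q_v|=|P_v|+1$, and that both versions of part 1 contain 0. By (4), for $v<D$, all cuts in parts up to $v$ are at most $q_{j_v-1}$, and all cuts in later parts are at least $q_{j_v}$.

Choose a uniformly random cyclic interval of $w$ parts. Take $Q_v$ on these parts and $P_v$ on the others, and append $n$ to part $D$. This gives $k_1+w=k$ segments.

There are at most two indices $v<D$ at which parts $v$ and $v+1$ come from different segmentations. For each of them, call the new segment containing $(q_{j_v-1},q_{j_v}]$ a *bridge*. A bridge has length at least $L$. We claim that it lies in $(p_{i_v-1},p_{i_v}]$, and so is admissible.

- The cut $p_{i_v-1}$ belongs to a part $v'\le v$ with $i_{v'}=i_v$. Either this cut is chosen, or the larger cut $q_{j_{v'}-1}$ of that part is chosen.
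- The cut $p_{i_v}$ equals $n$, or it belongs to a part $v'>v$ with $i_{v'-1}=i_v$. In the latter case either it is chosen, or the cut $q_{j_{v'-1}}\le p_{i_v}$ of that part is chosen.

Every other new segment is a segment of one of the two segmentations, and the part containing its left end was taken from that segmentation. This happens with probability at most $1-w/D$ for a segment of the first, and at most $w/D$ for a segment of the second. The expected cost without the bridges is therefore at most $F$. □

### 4.6 Approximation guarantee

Putting the pieces together gives our main algorithmic result.

**Theorem 2** *Let $0<\epsilon\le1/2$ and let $r\ge1$ be an integer. Algorithm 1 runs in expected time $N^{\mathcal O(r)}$. It returns a $k$-segmentation and $\mathcal O(h(J/\epsilon)\log^2(J/\epsilon))$ summaries with score at most*
$$\alpha_r\,\mathrm{OPT}+\epsilon\,\mathrm{vol}.$$
*In particular, with this number of summaries we obtain score at most $2\,\mathrm{OPT}+\epsilon\,\mathrm{vol}$ in expected time $N^{\mathcal O(1)}$, and score at most $\mathrm{OPT}+\epsilon\,\mathrm{vol}$ in expected time $N^{\mathcal O(1/\epsilon^2)}$.*

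*Proof* If $\beta h\ge k$, the output has score zero and at most $\beta h$ summaries. Otherwise it has at most $\beta h+3$ summaries, and its score is at most $\mathrm{LP}+\epsilon\,\mathrm{vol}\le\alpha_r\mathrm{OPT}+\epsilon\,\mathrm{vol}$.

By Proposition 2 and Lemma 4, each iteration succeeds with probability at least $1/2$. The linear program has size $N^{\mathcal O(r)}$, and vol can be computed by weighted interval scheduling. This gives the running time.

For the two special cases, take $r=1$, or take $r=\lceil256/\epsilon^2\rceil$ with accuracy $\epsilon/2$ and use $\mathrm{OPT}\le\mathrm{vol}$. □

On the instances of Theorem 1 we have $J=\mathcal O(\log(1/\epsilon))$, so the algorithm uses $\mathcal O(h\epsilon^{-1}\log^3(1/\epsilon))$ summaries. The exponent of $1/\epsilon$ in this bound cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Avoiding extra summaries

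When $h$ is small, we may prefer to spend more time and keep the number of summaries. The bundles let us sample approximate copies of the optimal segments without knowing them. This replaces the $n^{2h}$ enumeration by a number of trials that is polylogarithmic in $k$ for fixed $h$ and $\epsilon$.

**Theorem 3** *Let $0<\epsilon\le1/2$. There is a randomized algorithm that returns a $k$-segmentation and at most $h$ summaries whose score is at most $\mathrm{OPT}+\epsilon\,\mathrm{vol}$ with probability at least $1/2$. Its running time is $(hJ/\epsilon)^{\mathcal O(h/\epsilon^2)}N^{\mathcal O(1)}$, which is at most $F(h,\epsilon)N^{\mathcal O(1)}$ for a function $F$.*

*Proof* Use resolution $M=\lceil1/\epsilon\rceil$ in every bundle, and fix one pair in each cell as its representative. Generate a random graph as follows. With probability $1/2$, or always if there are no bundles, output the empty graph. Otherwise choose a bundle with probability proportional to its scale, choose one of its cells uniformly, and output the graph of the representative.

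Let $r=\lceil(32/\epsilon)^2\rceil$. A *trial* forms $h$ summaries, each the majority of $r$ independently generated graphs, and computes the best segmentation for them.

Fix an optimal solution, and group its segments into clusters by their summaries. Call a segment in a cluster of $p$ segments *light* if it is small or has size at most $\epsilon\,\mathrm{vol}/(hp)$. The *proxy* of a light segment is the empty graph. The proxy of any other segment is the graph of the representative of its cell. By (3), such a proxy differs from the segment's graph by at most $4\epsilon$ times the segment's size. The total distance between the segments' graphs and their proxies is thus at most
$$\epsilon\,\mathrm{vol}/2+\epsilon\,\mathrm{vol}+4\epsilon\,\mathrm{vol}\le6\epsilon\,\mathrm{vol}.$$

Put $\xi=\epsilon/(4hJ(M+1)^2)$. By Lemma 2, the bundle and cell of a segment that is not light are chosen with probability at least $\xi/p$. Different optimal segments are disjoint, so they lie in different bundles. The generator also takes its first branch with probability at least $1/2\ge\xi$. Hence, for each cluster, its distribution is at least $\xi$ times the distribution of the proxy of a uniformly chosen segment of that cluster.

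Suppose for a moment that the summary of each cluster were formed from uniform draws of its own proxies. The best cost of these clusters of proxies is at most $\mathrm{OPT}+6\epsilon\,\mathrm{vol}\le4\,\mathrm{vol}$. By Lemma 1, the sampled summaries exceed this cost by a nonnegative amount with mean at most $\epsilon\,\mathrm{vol}$. With probability at least $1/2$ they exceed it by at most $2\epsilon\,\mathrm{vol}$. In that event their score on the true segments is at most $\mathrm{OPT}+14\epsilon\,\mathrm{vol}$.

A real trial therefore reaches this score with probability at least $\xi^{hr}/2$. We return the best of $\lceil2\xi^{-hr}\rceil$ trials, and run the whole procedure with $\epsilon/14$ in place of $\epsilon$. The last claim follows from $J=\mathcal O(\log(k/\epsilon))$, since any fixed power of $\log k$ is $\mathcal O(k)$. □

## 6 Concluding remarks

Although Temp-Net-Summ admits no polynomial-time multiplicative approximation unless P = NP, it becomes tractable for every $h$ once a small additive error and some extra summaries are allowed. On networks with $km=\mathcal O(\ell)$, the factor by which the number of summaries must grow has exponent exactly one in $1/\epsilon$.

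Three questions remain. First, we do not know whether the logarithmic dependence on $km/\mathrm{vol}$ is needed. Second, our lower bound uses a length bound close to $n/k$, and fewer summaries might suffice when lengths are unrestricted. Third, the linear program is large and we have not evaluated the algorithms experimentally. A fast combinatorial method with the same guarantee would be valuable.

## Appendix: Proof of Theorem 1

The notation of this appendix is independent of Sects. 4 and 5. A *$q$-CSP* is a list of constraints over an alphabet of size $\sigma$. Each constraint involves $q$ distinct variables and accepts some set of tuples. The *value* is the largest fraction of constraints that one assignment satisfies.

**Proposition 3** (Minzer and Zheng 2025, Theorem 1.4) *For every $q\ge2$, every $\eta>0$ and every sufficiently large $\sigma$, it is NP-hard to distinguish $q$-CSPs of value at least $1-\eta$ from those of value at most $\sigma^{1+\eta-q}$.*

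We pass through an intermediate problem.

**Problem 2** (Columns) The parameters are integers $q,W$ and reals $\theta,\delta\in(0,1)$. The input is a list of $Z$ tables, each with $q$ rows and $W$ columns, and an integer $1\le g\le ZqW$. The entries are *labels*. Each label has one of $2W$ colors, and the entries of any row have distinct colors. Distinguish between the following cases.

- *Yes:* There are a set $X$ of at most $g$ labels and a column in each table, such that all but a $\theta$ fraction of the entries in these columns belong to $X$.
- *No:* For every set $X$ of at most $W^{1-\delta}g$ labels, at most half of the tables have a column with at least $q/2$ entries in $X$.

**Proposition 4** *For all $\theta,\delta\in(0,1)$ there are $q$ and arbitrarily large $W$ for which* Columns *is NP-hard.*

*Proof* Set $\gamma=\delta/3$, $\kappa=\theta/8$, $\eta=\min(\gamma,\theta)/8$ and $q=\lceil6/(\gamma\kappa)\rceil$. Let $\sigma$ be sufficiently large, and set $D=\lceil\sigma^\gamma\rceil$ and $W=\sigma D$. We start from an instance of Proposition 3.

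*Step (i): We may assume that every constraint accepts between 1 and $\sigma^{1+\gamma/4}$ tuples.* If more than an $\eta$ fraction accept nothing, we have a no-instance. If more than an $\eta$ fraction accept too many tuples, a uniformly random assignment has expected value above $\eta\sigma^{1+\gamma/4-q}>\sigma^{1+\eta-q}$, and we have a yes-instance. Otherwise delete both kinds. The value is now at least $1-2\eta$ in a yes-instance and at most $\sigma^{2-q}$ in a no-instance.

*Step (ii): We may assume that each of the $\nu$ variables occurs in at most a $2q/\nu$ fraction of the constraints.* Remove unused variables, and let $Z_0$ be the number of constraints. Round the number of occurrences of each variable $v$ up to a power of two $d_v$, and let $d_{\max}$ be the largest of these. Replace $v$ by $d_v$ copies. Replace a constraint on $v_1,\dots,v_q$ by all its versions on copies, each listed $\prod_i(d_{\max}/d_{v_i})$ times.

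Every constraint now has $d_{\max}^q$ replacements. The value is unchanged: give all copies the same value in one direction, and pick a random copy of each variable in the other. There are $\nu\le2qZ_0$ variables, and each occurs in at most a $1/Z_0$ fraction of the constraints.

*Step (iii): Guessing from lists.* Suppose every variable has a list of at most $\sigma^{1-\gamma/2}$ values. Assign the variables independently, each using with equal probability a uniform value or a uniform listed value. A variable with an empty list always uses a uniform value.

Call the lists *good* if at least a $\kappa$ fraction of the constraints accept a tuple with at least $\kappa q$ listed values. For good lists, the expected value of this assignment is at least
$$\kappa(2\sigma)^{-q}\sigma^{\gamma\kappa q/2}\ge\kappa2^{-q}\sigma^{3-q}>\sigma^{2-q}.$$
In particular, a no-instance has no good lists.

*Step (iv): Popular values.* Let $\mu(c,v,y)$ be the number of tuples accepted by the constraint $c$ that give $v$ the value $y$. Call $y$ *popular* for $v$ if the average of $\mu(c,v,y)$ over the constraints containing $v$ exceeds $\theta D/4$. By Step (i), a variable has at most $4\sigma^{1+\gamma/4}/(\theta D)\le\sigma^{1-\gamma/2}$ popular values.

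Compute the expected value in Step (iii) for the lists of popular values. If it exceeds $\sigma^{2-q}$, we have a yes-instance. So we may assume that these lists are not good.

*Step (v): The tables.* Each constraint gives a table with one row per variable. Its columns $0,\dots,W-1$ first list every accepted tuple once, and then repeat accepted tuples arbitrarily. Suppose that in column $u$ the value $y$ appears for the $j$th time in the row of $v$.

- If $j\le D$, the entry is the label $(v,y,j)$, with color $(y,j)$.
- If $j>D$, the entry is the label $(v,y,D+1+u)$, with color $u$.

There are $\sigma D+W=2W$ colors, and they are distinct within a row. Set $g=D\nu$, which is at most $ZqW$.

*Step (vi): Yes-instances.* Let the assignment $\psi$ have value at least $1-2\eta$, and let $X$ consist of the labels $(v,\psi(v),j)$ with $j\le D$. For each satisfied constraint choose the first column that agrees with $\psi$, and choose arbitrarily for the others. The chosen entry in the row of $v$ in table $c$ can lie outside $X$ only in three cases.

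- The constraint $c$ is violated. This concerns at most a $2\eta$ fraction of the rows.
- The constraint is satisfied and $\psi(v)$ is popular. This concerns at most a $2\kappa$ fraction, because the popular lists are not good.
- The value $\psi(v)$ is not popular and $\mu(c,v,\psi(v))>D$. This concerns at most a $\theta/4$ fraction, by Markov's inequality for each $v$.

The total is less than $\theta$.

*Step (vii): No-instances.* Let $|X|\le W^{1-\delta}g\le4\sigma^{1-\gamma}\nu$. List $y$ for $v$ whenever $X$ contains a label $(v,y,\cdot)$. At most $4\sigma^{-\gamma/2}\nu$ lists are longer than $\sigma^{1-\gamma/2}$, and we make these lists empty. By Step (ii), this affects at most an $8q\sigma^{-\gamma/2}\le1/4$ fraction of the constraints. If more than half of the tables had a column with at least $q/2$ entries in $X$, the lists would be good. This contradicts Step (iii). □

*Proof of Theorem 1* Take an instance of Columns with parameters $\theta=1/(100\rho)$ and $\delta/2$, and with $W$ large. Set $\epsilon=1/(250W)$. In the network that we build, choosing a column corresponds to choosing the position of the cuts modulo $W$.

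*Step (i): The edges.* Let $\omega$ be the smallest power of two exceeding the number of labels. The edge set $U$ consists of $4W$ disjoint blocks of $\omega$ edges, one for each pair of a parity $\pi\in\{0,1\}$ and a color. Give each label $x$ its own nonzero Hadamard codeword of length $\omega$. Let $M(x,\pi)$ be the support of this word, placed in the block of $\pi$ and the color of $x$. These sets have size $\omega/2$, and any two of them are at distance $\omega/2$ or $\omega$.

*Step (ii): The network.* Let $T=\lceil16W/\theta\rceil$. Stack the tables vertically, writing each one $T$ times in succession, and call each copy a *round*. There are $P=ZTq$ rows, numbered from 1.

The entry $x$ in row $i$ and column $u\in\{0,\dots,W-1\}$ has *offset* $a=(i-1)W+u$, and we set $M_a=M(x,i\bmod2)$. For integers $a$ outside $[0,PW-1]$ set $M_a=\emptyset$. If $0<|a-a'|\le W$, then $M_a$ and $M_{a'}$ are disjoint: entries of one row have different colors, and adjacent rows have different parities.

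Set
$$n=(P+1)W,\qquad L=1,\qquad R=W,\qquad k=P+Z+1,\qquad h=2g.$$
Note that $h\le k\le n\le kR$. Let $E_t=M_t\cup M_{t-W-1}\cup K_t$, where
$$K_{iW}=U\setminus\bigcup_{u=0}^{W-1}M_{(i-1)W+u}\quad\text{for }i=1,\dots,P,$$
and $K_t=\emptyset$ for all other $t$.

For an offset $a$ in row $i$, the *window* $(a,a+W]$ collects exactly $K_{iW}$ and the sets $M_{a'}$ with $0<|a-a'|\le W$. Therefore
$$G(a,a+W)=U\setminus M_a.\tag{5}$$
Counting edges gives $P|U|/2\le\ell\le5PW\omega$. Since $k\le2P$, we have $km\le4\ell$.

*Step (iii): In a yes-instance, $\mathrm{OPT}\le2\theta P\omega$.* Use the summaries $U\setminus M(x,\pi)$ for $x\in X$ and $\pi\in\{0,1\}$. Cut at the offset of the chosen column in every row, at the $Z+1$ multiples of $TqW$ in $[0,PW]$, and at $n$. All segments have length at most $W$, and there are between $k-Z$ and $k$ of them. Add at most $Z$ arbitrary cuts to obtain exactly $k$.

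Before these additions, every row starts a full window, except possibly the last of the $Tq$ rows of each table. So at least $P-2Z$ final segments are windows of chosen entries. By (5), such a window costs nothing if its label is in $X$, and at most $\omega$ otherwise. The latter happens at most $\theta P$ times. There are at most $3Z+1\le4Z$ other segments, and together they cost at most $4Z|U|=16ZW\omega\le\theta P\omega$.

*Step (iv): In a no-instance, every solution with at most $W^{1-\delta/2}g$ summaries has score at least $3P\omega/64$.* Let $X$ consist of the labels $x$ for which some summary is at distance less than $\omega/4$ from $U\setminus M(x,\pi)$, for some $\pi$. By Step (i), each summary accounts for at most one label, so $|X|\le W^{1-\delta/2}g$.

Since $kW-n=ZW$, at most $ZW\le ZT/8$ segments are shorter than $W$. Call a round *regular* if none of its offsets is the left end of such a segment. At least $7/8$ of the $ZT$ rounds are regular.

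The $W$ offsets of any row include a cut. In a regular round, a cut in the first row is followed by $q$ segments of length exactly $W$. These are the windows of one column.

At least $3/8$ of the rounds are regular and come from a table in which every column has fewer than $q/2$ entries in $X$. By (5), each of these rounds costs at least $(q/2)(\omega/4)$. The total is at least $3P\omega/64$.

*Step (v): The gap.* In a yes-instance,
$$\rho\,\mathrm{OPT}+\epsilon\ell\le\frac{P\omega}{50}+\frac{P\omega}{50}<\frac{3P\omega}{64}.$$
For large $W$ we also have $h/\epsilon^{1-\delta}=2(250W)^{1-\delta}g\le W^{1-\delta/2}g$. Hence a solution with the guarantee in Theorem 1 has score below $3P\omega/64$ if and only if we started from a yes-instance. Since $W$ can be arbitrarily large, $\epsilon$ can be arbitrarily small. □
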